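\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem*{remarks}{Remarks}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\tp}{\mathsf{T}}

\title{\bf Can a few leading principal components be the most sensitive to every sparse mean change?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For correlated bivariate normal data, Tveten showed that a change in one mean always moves the least varying PCA projection the most in Hellinger distance.
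We determine how much of this survives in dimension $D$, in the worst case over correlation matrices with distinct positive eigenvalues.
Let $M(D,K)$ be the least $m$ such that, for some such matrix, every change in at most $K$ means has its most sensitive projection among the $m$ most varying ones.
We prove that $M(D,1)$ is bounded, and that $M(D,K)$ has order $\min\{D,\,K^2\log D/\log K\}$ for all $2\le K\le D$.
We also find the order under a prescribed eigenvalue gap.
Finally, to guarantee for every such matrix that even one mean change makes the least varying projection the most sensitive, it is necessary and sufficient to let order $\sqrt D$ means change.
\end{abstract}

\section{Introduction}
Monitoring schemes based on principal component analysis (PCA) have to decide which projections of the data to watch.
The least varying ones have long been used in process control \citep{jackson1979} and for finding anomalies in network traffic \citep{lakhina2004}.
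\citet{kuncheva2014} argued that they are also the most sensitive to changes in distribution.
\citet{tveten2019} studied this in terms of changes in the original variables, and proved that for two correlated variables the minor (least varying) projection is the most sensitive whenever exactly one mean changes or exactly one variance increases.
In dimensions 20 and 100, his simulations show the same tendency on average over random correlation matrices, although with much variation.
\citet{tvetenglad2019} hypothesize that the minor projections are especially useful for sparse changes, and select projections by their probability of being the most sensitive.
In their experiments, this nearly always selects some of the least varying ones.
\citet{ebrahimi2018} likewise point out that the leading projections can miss a change, and choose projections adaptively.

The bivariate theorem holds for every nonzero correlation and every change in a single mean.
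Our purpose is to find out what can be guaranteed for every correlation matrix in dimension $D$.
We ask for very little: among all changes in at most $K$ means, must there be at least one whose most sensitive projection lies outside the $m$ most varying?
We are not aware of earlier bounds for this question when $D>2$.

We answer it up to absolute constants, for correlation matrices with distinct positive eigenvalues.
For $K=1$, the guarantee holds only for bounded $m$. For $2\le K\le D$, it holds up to
\[
  m\asymp \min\Big\{D,\ \frac{K^2\log D}{\log K}\Big\}
\]
and no further.
Thus there are correlation matrices for which a bounded number of leading projections contains the most sensitive one for every change in one mean, while order $\log D$ are needed, and can suffice, for changes in two means.
The minor projection itself is guaranteed to be the most sensitive to some change once $K\ge 32\sqrt D$, and this order cannot be improved.
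Sparsity alone is therefore not enough to favour the minor projections.

Rates of a similar shape occur for incoherent matrices \citep{alon2009}, and polynomial lower bounds in the sparsity are known for $\ell_p$ restricted isometries \citep{allenzhu2015}.
Our lower bound assumes neither property, since it only compares one part of an orthonormal basis with the rest.
Its proof builds a sparse change by a random walk, combining Maurey's sampling method \citep{pisier1981} with the device, familiar from discrepancy theory, of nearly freezing the coordinates that have grown large.
The examples are built from expander matrices \citep{berinde2008}.

Section~\ref{sec:problem} sets up the problem, and Section~\ref{sec:results} states the matching bounds.
Section~\ref{sec:explore} extends the examples to changes in variance and to weaker correlation.
All proofs are collected in Appendix~\ref{sec:proofs}.

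\section{Problem formulation}\label{sec:problem}
We use the setting of \citet{tveten2019}.
Standardized observations $x\in\R^D$, $D\ge2$, have distribution $N(0,\Sigma_0)$ before a change and $N(\mu,\Sigma_1)$ after it.
Let $\cC_D$ be the set of $D\times D$ correlation matrices with distinct eigenvalues $\lambda_1>\dots>\lambda_D>0$.
For $\Sigma_0\in\cC_D$, the unit eigenvectors $v_1,\dots,v_D$ are unique up to sign.
The set $\cC_2$ consists of the matrices with correlation $0<|\rho|<1$.

The \emph{sensitivity} $H_j$ of the $j$th projection is the Hellinger distance between the distributions of $v_j^\tp x$ before and after the change.
A \emph{$K$-sparse mean change} has $\Sigma_1=\Sigma_0$ and a vector $\mu\ne0$ with at most $K$ nonzero entries.
For such a change,
\begin{equation}\label{eq:H}
  H_j^2=1-\exp\Big\{-\frac{(v_j^\tp\mu)^2}{8\lambda_j}\Big\},
\end{equation}
so the projections are ranked by $(v_j^\tp\mu)^2/\lambda_j$.

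\begin{definition}
For $1\le m<D$, the first $m$ projections of $\Sigma_0\in\cC_D$ are \emph{$K$-dominant} if
\begin{equation}\label{eq:dom}
  \max_{j\le m}H_j>\max_{j>m}H_j
\end{equation}
for every $K$-sparse mean change.
For $\gamma\ge1$, let $M_\gamma(D,K)$ be the least $m$ for which this holds for some $\Sigma_0\in\cC_D$ with $\lambda_m\ge\gamma\lambda_{m+1}$.
If there is no such $m$, set $M_\gamma(D,K)=D$.
We write $M=M_1$.
\end{definition}

\begin{remarks}
(i) The gap condition is void when $\gamma=1$.
A large $\gamma$ describes data with a model subspace that is well separated from the residual subspace.

(ii) Proposition 1(i) of \citet{tveten2019} gives $M(2,1)=2$.
Its conclusion can fail for every single-mean change already when $D=3$.
The correlations $\rho_{12}=-0.07$ and $\rho_{13}=\rho_{23}=-0.03$ give eigenvalues $1.07$, $1.02$ and $0.91$, with eigenvectors proportional to $(1,-1,0)$, $(1,1,-3)$ and $(3,3,2)$.
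To three decimals, the values of $(v_j^\tp\mu)^2/\lambda_j$ are $(0.467,\,0.089,\,0.450)$ for a unit change in the first or second mean, and $(0,\,0.802,\,0.200)$ for the third.
\end{remarks}

\section{Results for changes in the mean}\label{sec:results}
Throughout, $1\le K\le D$ and $\gamma\ge1$. The bounds are expressed through
\[
  N=\gamma\quad\text{if }K=1,\qquad\qquad
  N=\frac{\gamma K^2\log D}{\log(\gamma K^2)}\quad\text{if }K\ge2 .
\]

The first proposition gives the examples.
One matrix serves for all $K$-sparse mean changes at once, whatever their support, signs and sizes.
\begin{prop}\label{prop:upper}
There is an absolute constant $C_*\ge2$ with the following property.
If $C_*N\le D$, there are $m\le C_*N/2$ and $\Sigma_0\in\cC_D$ with $\lambda_m\ge\gamma\lambda_{m+1}$ whose first $m$ projections are $K$-dominant.
\end{prop}

No correlation matrix does substantially better.
When $K\ge2$ and $m$ is too small, at least half of all projections beat the first $m$ for some sparse change.
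\begin{prop}\label{prop:lower}
There is an absolute constant $c_*\in(0,1)$ with the following property.
Let $\Sigma_0\in\cC_D$, $1\le m<D$ and $\lambda_m\ge\gamma\lambda_{m+1}$.
\begin{enumerate}[label=(\roman*)]
\item If the first $m$ projections are $1$-dominant, then $m>\gamma$.
\item If $K\ge2$ and $m\le c_*\min\{D,N\}$, then for each of at least $D/2$ indices $l>m$ there is a $K$-sparse mean change with $H_l>\max_{j\le m}H_j$.
\end{enumerate}
\end{prop}

Since $M_\gamma(D,K)\le D$ always holds, the two propositions together give our main result.
\begin{theorem}\label{thm:main}
For all $D\ge2$, $1\le K\le D$ and $\gamma\ge1$,
\[
  c_*\min\{D,N\}\le M_\gamma(D,K)\le C_*\min\{D,N\}.
\]
In particular, $M(D,1)\le C_*$, and $M(D,K)\asymp\min\{D,K^2\log D/\log K\}$ for $K\ge2$.
\end{theorem}

Proposition~\ref{prop:lower} does not say that the minor projection is ever the most sensitive.
Let $K^*(D)$ be the least $K$ such that every $\Sigma_0\in\cC_D$ admits a $K$-sparse mean change with $H_D>\max_{j<D}H_j$.
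The bivariate theorem gives $K^*(2)=1$, and the choice $\mu=v_D$ gives $K^*(D)\le D$.
\begin{prop}\label{prop:minor}
There is an absolute constant $c>0$ such that $c\sqrt D\le K^*(D)\le\lceil32\sqrt D\,\rceil$ for all $D\ge2$.
\end{prop}

\section{Exploring the examples further}\label{sec:explore}
The examples can be made to work for sparse changes in variance as well, provided that the change is not arbitrarily small and no variance collapses to zero.
\begin{prop}\label{prop:var}
Suppose $C_*N\le D$ and let $\delta\in(0,1)$.
The matrix in Proposition~\ref{prop:upper} can be chosen, depending on $\delta$, so that \eqref{eq:dom} also holds for every change with $\mu=0$ and $\Sigma_1=A\Sigma_0A$, where $A=\operatorname{diag}(a_1,\dots,a_D)$, at most $K$ of the $a_i$ differ from $1$, $\min_i a_i\ge\delta$ and $\max_i|a_i-1|\ge\delta$.
\end{prop}

The matrices we construct have all correlations close to $1$.
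For mean changes without a gap condition, any positive level of correlation will do, and the examples are stable under perturbation.
\begin{prop}\label{prop:open}
Suppose $\gamma=1$ and $C_*N\le D$, and let $\rho,\delta\in(0,1)$.
For some $m\le C_*N/2$, there is a nonempty open subset of $\cC_D$ on which all correlations are within $\delta$ of $\rho$ and the first $m$ projections are $K$-dominant.
\end{prop}

\section{Concluding remarks}
Any extension of the bivariate theorem to sparse changes in high dimensions must restrict the correlation matrix or weaken the conclusion, for instance by averaging.
For the matrices of Proposition~\ref{prop:upper}, the selection rule of \citet{tvetenglad2019} picks only among the first $m$ projections, under any distribution of $K$-sparse mean changes.

These are worst-case results with large constants, so they do not conflict with the simulations of \citet{tveten2019}.
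They concern individual projections of a known $\Sigma_0$, and do not rule out good performance of statistics that pool many minor projections.
A matching lower bound for changes in variance is left open.

\appendix
\section{Appendix: Proofs}\label{sec:proofs}
We write $e_i$ for the coordinate vectors, $\mathbf 1$ for the vector of ones, and $\|\cdot\|$ for the Euclidean norm and its operator norm.
An unnumbered $C$ is an absolute constant that may change from line to line.
Put $L=\gamma K^2$.

We begin with the results that hold for every correlation matrix.
They rest on two lemmas.
The first limits the number of large coordinates of a random walk.

\begin{lemma}\label{lem:walk}
Let $S_0=0,S_1,\dots,S_n$ be a martingale in $\R^m$.
Suppose that each coordinate of each increment has absolute value at most $\theta$ and conditional second moment at most $2$.
Let $J_t=\{j:|S_{t,j}|>3\theta\}$. Then, for every $s>0$,
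\[
  \Prob\Big(\max_{t\le n}|J_t|\ge s\Big)\le\frac{2mn^2}{s\theta^4}.
\]
\end{lemma}
\begin{proof}
The function $g(x)=(|x|-2\theta)_+^2$ is convex, and $g'$ is $2$-Lipschitz.
Since $g$ vanishes on $[-2\theta,2\theta]$, for $|h|\le\theta$ we have
\[
  g(x+h)\le g(x)+g'(x)h+h^2\,1\{|x|>\theta\}.
\]
As $\E S_{t,j}^2\le2t$, this gives
\[
  \E g(S_{t+1,j})-\E g(S_{t,j})\le2\,\Prob(|S_{t,j}|>\theta)\le4t/\theta^2 .
\]
Hence the nonnegative submartingale $G_t=\sum_jg(S_{t,j})$ has $\E G_n\le2mn^2/\theta^2$.
Since $G_t\ge\theta^2|J_t|$, Doob's maximal inequality finishes the proof.
\end{proof}

The second lemma supplies the steps of the walk.

\begin{lemma}\label{lem:step}
Partition $\{1,\dots,D\}$ into cells, and let $u\in\R^D$, $\|u\|\le1$, sum to zero on every cell.
There is a random vector $Z$ with $\E Z=u$ and $\E ZZ^\tp\preceq2I$, each of whose nonzero values is $\xi(e_i-e_{i'})$ with $i,i'$ in the same cell and $|\xi|\le\sqrt D$.
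\end{lemma}
\begin{proof}
For each pair $i<i'$ in a common cell $Q$, put
\[
  \Delta=u_i-u_{i'},\qquad p=\frac{\Delta^2+1/D}{2|Q|},\qquad \xi=\frac{2\Delta}{\Delta^2+1/D}.
\]
Then $|\xi|\le\sqrt D$, $p\xi=\Delta/|Q|$ and $p\xi^2\le2/|Q|$.
Summing over these pairs, the matrix $\Pi=\sum(e_i-e_{i'})(e_i-e_{i'})^\tp/|Q|$ is the orthogonal projection onto the vectors that sum to zero on every cell.
Thus $\sum\Delta^2/|Q|=\|u\|^2\le1$.
Also $\sum1/|Q|\le D/2$, so $\sum p\le1$.
Let $Z=\xi(e_i-e_{i'})$ with probability $p$, and $Z=0$ with the remaining probability.
Then $\E Z=\Pi u=u$ and $\E ZZ^\tp\preceq2\Pi$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
For (i), dominance applied to $\mu=e_i$ gives $\sum_{j\le m}v_{j,i}^2/\lambda_j>v_{m+1,i}^2/\lambda_{m+1}$.
Summing over $i$ yields $m/\lambda_m>1/\lambda_{m+1}$, so $m>\gamma$.

For (ii), note that $L\ge4$, and set
\[
  n=\lfloor K/2\rfloor,\qquad\theta=\frac{\sqrt\gamma\,n}{20},\qquad s=\frac{2^{16}m}{\theta^2}.
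\]
Since $n\ge K/3$, we have $s\le Cm/L$.

\medskip\noindent\textbf{Grouping the variables.}
Let $b_i=\sqrt D\,(v_{1,i},\dots,v_{m,i})\in\R^m$.
Call $i$ \emph{heavy} if $\|b_i\|^2>16m$, and \emph{light} otherwise.
As $\sum_i\|b_i\|^2=mD$, at most $D/16$ indices are heavy.
Give each light $i$ the label $z\in\mathbb Z^m$ determined by
\begin{equation}\label{eq:interval}
  b_{i,j}\in\big[(z_j-\tfrac12)\theta,\ (z_j+\tfrac12)\theta\big),\qquad j=1,\dots,m.
\end{equation}
Then $|z_j|\le2|b_{i,j}|/\theta$, and so $\|z\|_1\le\|z\|^2\le64m/\theta^2\le s$.

Split each interval in \eqref{eq:interval} into $n$ equal half-open pieces.
For every $J\subseteq\{1,\dots,m\}$ with $|J|<s$, define a partition $\mathcal P_J$ of $\{1,\dots,D\}$ as follows.
Heavy indices are singletons.
Two light indices $i,i'$ share a cell if they have the same label and, for all $j\in J$, the numbers $b_{i,j}$ and $b_{i',j}$ lie in the same piece.
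Within a cell of $\mathcal P_J$, therefore,
\begin{equation}\label{eq:cell}
  |b_{i,j}-b_{i',j}|\le\theta\ \text{ for all }j,\qquad |b_{i,j}-b_{i',j}|\le\theta/n\ \text{ for }j\in J.
\end{equation}

\medskip\noindent\textbf{Choosing the projection.}
The number $\nu$ of vectors $z\in\mathbb Z^m$ with $\|z\|_1\le s$ satisfies
\[
  \nu\le L^s\sum_{z\in\mathbb Z^m}L^{-\|z\|_1}=L^s\Big(1+\frac2{L-1}\Big)^m\le L^se^{3m/L}.
\]
There are at most $\nu$ sets $J$, and each $\mathcal P_J$ has at most $\nu n^s$ cells of light indices.
The total number of these cells, over all $J$, is thus at most
\[
  \nu^2n^s\le L^{3s}e^{6m/L}\le\exp\{Cm(\log L)/L\}=D^{Cm/N}.
\]
Choose $c_*\le1/256$ so small that this is at most $\sqrt D$.
Since $1\le m\le c_*D$, both $m$ and $\sqrt D$ are then at most $D/16$.

Let $F$ be the span of $v_1,\dots,v_m$ and the indicator vectors of all cells of all the $\mathcal P_J$, including the heavy singletons.
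Then $\dim F\le3D/16$.
The squared lengths of the projections of $v_1,\dots,v_D$ onto $F$ sum to $\dim F$, so at most $3D/8$ of them exceed $1/2$.
Fix any of the remaining indices $l$; there are at least $D/2$ of them, and all exceed $m$.
Let $u$ be the projection of $v_l$ onto $F^\perp$.
It sums to zero on every cell of every $\mathcal P_J$, and
\[
  v_j^\tp u=0\quad(j\le m),\qquad v_l^\tp u=\|u\|^2\in[1/2,1].
\]

\medskip\noindent\textbf{Building the change.}
We draw $Z_1,\dots,Z_n$ successively.
Let $S_{t,j}=v_j^\tp(Z_1+\dots+Z_t)$ for $j\le m$, and define $J_t$ as in Lemma~\ref{lem:walk}.
Given the past, draw $Z_{t+1}$ by Lemma~\ref{lem:step} with mean $u$, using $\mathcal P_{J_t}$ if $|J_t|<s$ and $\mathcal P_\emptyset$ otherwise.
The vector $\mu=Z_1+\dots+Z_n$ has at most $2n\le K$ nonzero entries.

The nonzero increments of $S_{t,j}$ have the form $(\xi/\sqrt D)(b_{i,j}-b_{i',j})$.
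By \eqref{eq:cell} and Lemma~\ref{lem:step}, the assumptions of Lemma~\ref{lem:walk} hold, and
\[
  \Prob\Big(\max_t|J_t|\ge s\Big)\le\frac{2n^2}{2^{16}\theta^2}\le\frac{800}{2^{16}}<\frac1{32}.
\]
The variable $Y=v_l^\tp\mu$ has $\E Y\ge n/2$ and $\E Y^2\le2n^2$.
From $\E Y\le n/4+\{\E Y^2\,\Prob(Y>n/4)\}^{1/2}$ we get $\Prob(Y>n/4)\ge1/32$.
So there is an outcome with $Y>n/4$ and $|J_t|<s$ for all $t$. Fix it.

For $j\le m$, consider the last time $t\le n$ at which $|S_{t,j}|\le3\theta$.
The next step, if there is one, moves this coordinate by at most $\theta$.
Every later step starts with $j$ in the current set $J$, and so moves it by at most $\theta/n$.
Hence $|v_j^\tp\mu|\le5\theta=\sqrt\gamma\,n/4$.
As $\lambda_j\ge\gamma\lambda_l$,
\[
  \frac{(v_j^\tp\mu)^2}{\lambda_j}\le\frac{(n/4)^2}{\lambda_l}<\frac{(v_l^\tp\mu)^2}{\lambda_l}.
\]
By \eqref{eq:H}, $H_l>H_j$ for all $j\le m$.
\end{proof}

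We turn to the examples.
Their less varying eigenvectors must all have small entries, and the next two lemmas provide such vectors.
These lemmas are tools for which we claim no novelty.
Uniformly bounded orthonormal bases were recently constructed in related settings by \citet{goncalves2026}, \citet{wang2026} and \citet{sun2026}, the last by successively shrinking the evaluation norms on the remaining subspace.
Squared-cosine densities with small Fisher information come from work on vector balancing \citep{smirnov2026,guo2026}.
The final mixing step is due to \citet{olevskii1966}; see also \citet{bourgain2015}.

\begin{lemma}\label{lem:onevector}
Let $\cV\subseteq\R^D$ be a subspace of dimension $r\ge1$.
Let $\ell_1,\dots,\ell_D$ be the diagonal entries of the orthogonal projection $\Pi$ onto $\cV$, and let $\eta=\max_i\ell_i$.
There is a random unit vector $w\in\cV$, taking finitely many values, with $\|w\|_\infty^2\le C\sqrt\eta/r$ and $\E w_i^2\ge\ell_i/(4r)$ for all $i$.
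\end{lemma}
\begin{proof}
Coordinates with $\ell_i=0$ vanish on $\cV$ and can be ignored.
Put $t=2\eta^{1/4}$.
Let $\psi(a)$ equal $1$ for $|a|\le t$, $\cos^2\{\pi(|a|-t)/(2t)\}$ for $t<|a|<2t$, and $0$ for $|a|\ge2t$.
This function is even and log-concave, with a Lipschitz derivative.
For $\phi=-\log\psi$, the product $\psi\phi''$ equals $0$ on $|a|<t$ and $\pi^2/(2t^2)$ on $t<|a|<2t$.

Let $g\sim N(0,\Pi)$, and let $X$ have density proportional to $\prod_i\psi(x_i)$ relative to the law of $g$.
Relative to the law of $g_i$, the density of $X_i$ is proportional to $\psi h_i$, where $h_i(a)=\E[\prod_{k\ne i}\psi(g_k)\mid g_i=a]$.
The function $h_i$ is even, and it is log-concave by Pr\'ekopa's theorem that marginals of log-concave functions are log-concave.
So it is nonincreasing in $|a|$.
It follows that $\E X_i^2\le\ell_i$ and $\E X_i^4\le3\ell_i^2$.
Since $\Prob(|g_i|>t)\le\eta/t^2\le1/4$, it also follows that
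\[
  \E\phi''(X_i)\le\frac{\pi^2}{2t^2}\cdot\frac{\Prob(|g_i|>t)}{\Prob(|g_i|\le t)}\le\frac{2\pi^2\eta}{3t^4}=\frac{\pi^2}{24}<1 .
\]

Write the Lebesgue density of $X$ on $\cV$ as $f=e^{-\Phi}$.
It has compact support and a Lipschitz gradient.
For a unit vector $u\in\cV$, the identity $\int\partial_u^2f=0$ gives
\[
  \E(\partial_u\Phi)^2=\E\,\partial_u^2\Phi=1+\sum_iu_i^2\,\E\phi''(X_i)\le2 .
\]
Integration by parts gives $\E[(u^\tp X)\,\partial_u\Phi]=1$, so $\E(u^\tp X)^2\ge1/2$ by Cauchy--Schwarz.
Taking $u=\Pi e_i/\sqrt{\ell_i}$ shows that $\E X_i^2\ge\ell_i/2$.

A log-concave density on $\R$ with variance $\sigma^2$ is bounded by $1/\sigma$ \citep{lovasz2007}.
Thus $\Prob(X_i^2\le\beta^2\ell_i)\le3\beta$, where we take $\beta=1/288$.
Since $\sum_i\ell_i=r$, Markov's inequality applied to $\sum_i\ell_i1\{X_i^2\le\beta^2\ell_i\}$ shows that the event $\mathcal A=\{\|X\|^2\ge\beta^2r/2\}$ fails with probability at most $6\beta=1/48$.
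By Cauchy--Schwarz,
\[
  \E[X_i^21_{\mathcal A}]\ge\ell_i/2-(3\ell_i^2/48)^{1/2}=\ell_i/4 .
\]
Reweight the law of $X$ by $\|X\|^21_{\mathcal A}$, whose expectation is at most $r$, and put $w=X/\|X\|$.
Then $\E w_i^2\ge\ell_i/(4r)$ and $\|w\|_\infty^2\le8t^2/(\beta^2r)$.
By Carath\'eodory's theorem, finitely many values of $w$ suffice to keep the same means $\E w_i^2$.
\end{proof}

\begin{lemma}\label{lem:flat}
There is an absolute constant $C_0$ such that every subspace of $\R^D$ of dimension $n\ge D/2$ has an orthonormal basis with all entries at most $C_0/\sqrt D$ in absolute value.
\end{lemma}
\begin{proof}
Call the subspace $\cV_n$.
For $r=n,\dots,1$, draw $w_r\in\cV_r$ by Lemma~\ref{lem:onevector} and put $\cV_{r-1}=\cV_r\cap w_r^\perp$.
Let $\ell_{r,i}$ and $\eta_r\le1$ be the quantities of that lemma for $\cV_r$. Then
\[
  \ell_{r-1,i}=\ell_{r,i}-w_{r,i}^2\le\Big(1-\frac1{4r}\Big)\ell_{r,i}+\zeta_{r,i},
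\]
where $\zeta_{r,i}=\E[w_{r,i}^2\mid w_n,\dots,w_{r+1}]-w_{r,i}^2$ is a martingale difference bounded by $C/r$.
Iterating,
\[
  \ell_{r,i}\le\Big(\frac{r+1}{n+1}\Big)^{1/4}+\sum_{k=r+1}^n\omega_{r,k}\,\zeta_{k,i}
\]
with deterministic weights $\omega_{r,k}\in[0,1]$.
As $\sum_{k>r}k^{-2}\le1/r$, the Azuma--Hoeffding inequality gives
\[
  \E\eta_r\le(2r/n)^{1/4}+C\sqrt{(\log D)/r}.
\]
Because $D\le2n$, this is at most $C(r/n)^{1/4}$ when $r\ge\sqrt n$.
For smaller $r$, monotonicity gives $\E\eta_r\le\E\eta_{\lceil\sqrt n\rceil}\le Cn^{-1/8}$.
By Jensen's inequality,
\[
  \E\sum_{r=1}^n\|w_r\|_\infty^2\le C\sum_{r=1}^n\frac{(r/n)^{1/8}+n^{-1/16}}r\le C'
\]
for an absolute constant $C'$.
Fix an outcome with $\sum_r\|w_r\|_\infty^2\le C'$.

Put $\kappa_r=n\|w_r\|_\infty^2/(2C')$, so that $\sum_r\kappa_r\le n/2$.
Call $w_r$ \emph{large} if $\kappa_r>1$, and assign to it the power of two with $\kappa_r\le2^p<2\kappa_r$.
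These powers sum to at most $n$.
We can therefore form disjoint groups, joining each large vector with $2^p-1$ vectors that are not large.
The Haar matrix of order $2^p$ is orthogonal, its first column is constant and equal to $2^{-p/2}$, and the other nonzero entries of each row have absolute values $2^{-1/2},2^{-1},\dots,2^{-p/2}$.
Replace each group by the linear combinations given by the rows of this matrix, with the large vector placed first.
The result is an orthonormal basis of $\cV_n$ with entries at most $(2+\sqrt2)\sqrt{2C'/n}$ in absolute value.
\end{proof}

The leading eigenvectors come from a signed expander matrix.
The $\ell_1$ bound below follows the argument of \citet{berinde2008}.

\begin{lemma}\label{lem:expander}
Let $q\ge2^{12}K^2$ be an integer.
Let $d=1$ if $K=1$ and $d=\lceil16\log D/\log q\rceil$ if $K\ge2$, and suppose $qd\le D/2$.
There is a matrix $W\in\{-1,0,1\}^{qd\times D}$ with $d$ nonzero entries per column such that
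\[
  \|W\|\le C_1\sqrt{D/q}\qquad\text{and}\qquad\|W\mu\|_1\ge\tfrac12d\,\|\mu\|_1\quad\text{for all $K$-sparse }\mu,
\]
where $C_1$ is an absolute constant.
\end{lemma}
\begin{proof}
Take independent uniform permutations $\pi_1,\dots,\pi_d$ of $\{1,\dots,D\}$.
Column $i$ has its nonzero entries in the rows indexed by $(r,\pi_r(i)\bmod q)$, $r=1,\dots,d$.
Each row has at most $2D/q$ nonzero entries.

For a set of $t\le K$ columns, reveal the $td$ values $\pi_r(i)$ one at a time, and call an entry a \emph{repeat} if its row has already been hit.
The total number of repeats does not depend on the order.
If $K=1$ there are none.
If $K\ge2$, each entry is a repeat with conditional probability at most $K(2D/q)/(D-K)\le4K/q$.
The probability of at least $td/4$ repeats is then at most
\[
  2^{td}(4K/q)^{td/4}=(64K/q)^{td/4}\le q^{-td/8}\le D^{-2t}.
\]
Since $\sum_{t=1}^KD^tD^{-2t}<1$, we can fix the permutations so that every set of $t\le K$ columns has at most $td/4$ repeats.

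Given a $K$-sparse $\mu$, order its support by decreasing $|\mu_i|$, and let $k_i$ count the repeats in column $i$ in this order.
The triangle inequality in each row gives $\|W\mu\|_1\ge\sum_i(d-2k_i)|\mu_i|$, whatever the signs of the entries of $W$.
The first $t$ of the $k_i$ sum to at most $td/4$ for every $t$.
Summation by parts gives $\sum_ik_i|\mu_i|\le d\|\mu\|_1/4$, which proves the $\ell_1$ bound.

With independent uniform signs, the off-diagonal part of $WW^\tp$ has expected squared Frobenius norm $Dd(d-1)$.
Some choice of signs therefore gives $\|W\|^2\le2D/q+d\sqrt D$.
If $q\le D^{1/4}$, then $qd\le C\sqrt D$ and this is at most $CD/q$.
If $q>D^{1/4}$, then $d\le64$.
In that case we bound $\|W\|^2$ by the largest absolute row sum times the largest absolute column sum, which is at most $128D/q$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:upper}]
Let $C_2\ge\max\{2^{12},16C_1^2\}$ be an absolute constant with $\sqrt{C_2}\ge48\,C_0C_1(1+C_1)$, and let $C_*=70C_2$.
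Put $q=\lceil C_2L\rceil$, take $d$ as in Lemma~\ref{lem:expander}, and set $m=qd+1$.
If $K\ge2$, then $L\le D$, since otherwise $L/\log L\ge D/\log D$ and $N\ge D$.
Hence $d\le17\log D/\log L$ in that case.
For every $K$ we obtain
\[
  m\le35C_2N=C_*N/2\le D/2 .
\]
Let $W$ be the matrix of Lemma~\ref{lem:expander}.
By \eqref{eq:H}, it is enough to treat $K$-sparse $\mu$ with $\|\mu\|_1=1$.

\medskip\noindent\textbf{The directions.}
Put $u_1=\mathbf 1/\sqrt D$, and take a polar decomposition $(I-u_1u_1^\tp)W^\tp=UG$.
Here $U$ has orthonormal columns $u_2,\dots,u_m$ in $u_1^\perp$, and $G$ is positive semidefinite with $\|G\|\le\|W\|$.
Complete the basis with vectors $u_{m+1},\dots,u_D$ from Lemma~\ref{lem:flat}, so that
\begin{equation}\label{eq:small}
  \max_{j>m}|u_j^\tp\mu|\le C_0/\sqrt D .
\end{equation}

Let $z=U^\tp\mu$ and $y=Gz=W\mu-(u_1^\tp\mu)Wu_1$.
The vector $W\mu$ has at most $Kd$ nonzero entries and $d/2\le\|W\mu\|_1\le d$, so $\|W\mu\|\ge\frac12\sqrt{d/K}$.
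The vector $(u_1^\tp\mu)Wu_1\in\R^{qd}$ has Euclidean norm at most $C_1/\sqrt q\le\frac14\sqrt{d/K}$, and $\ell_1$ norm at most $C_1\sqrt d$.
Therefore
\[
  \|y\|^2\ge\frac d{16K},\qquad\|y\|_1\le(1+C_1)d .
\]
Since $G^2\preceq\|G\|G$, we have $\|y\|^2\le\|G\|\,z^\tp y\le\|W\|\,\|z\|_\infty\|y\|_1$. This gives
\begin{equation}\label{eq:large}
  \max_{2\le j\le m}|u_j^\tp\mu|=\|z\|_\infty\ge\frac{\sqrt q}{16C_1(1+C_1)K\sqrt D}\ge\frac{3\sqrt\gamma\,C_0}{\sqrt D}.
\end{equation}
Choose numbers $2\gamma>\tau_2>\dots>\tau_m>\gamma$ and $1>\tau_{m+1}>\dots>\tau_D>1/2$.
By \eqref{eq:small} and \eqref{eq:large},
\begin{equation}\label{eq:margin}
  \max_{2\le j\le m}\frac{(u_j^\tp\mu)^2}{\tau_j}\ge\frac{9C_0^2}{2D},\qquad
  \max_{j>m}\frac{(u_j^\tp\mu)^2}{\tau_j}\le\frac{2C_0^2}D .
\end{equation}

\medskip\noindent\textbf{The correlation matrix.}
Let $T=\sum_{j\ge2}\tau_ju_ju_j^\tp$. For small $\varepsilon>0$, define
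\[
  \Sigma_0=ff^\tp+\varepsilon T,\qquad f_i=\sqrt{1-\varepsilon T_{ii}} .
\]
This matrix has unit diagonal and tends to $\mathbf 1\mathbf 1^\tp$ as $\varepsilon\to0$.
With $R=I+(f/\sqrt D-u_1)u_1^\tp$, we have $\Sigma_0=R(Du_1u_1^\tp+\varepsilon T)R^\tp$ and $R\to I$.
So $\Sigma_0$ is positive definite for small $\varepsilon$, and
\[
  \varepsilon\Sigma_0^{-1}\to\sum_{j\ge2}\tau_j^{-1}u_ju_j^\tp .
\]
The limit has the distinct eigenvalues $0<\tau_2^{-1}<\dots<\tau_D^{-1}$.
Hence $\Sigma_0\in\cC_D$ for small $\varepsilon$, and with suitable signs,
\begin{equation}\label{eq:limit}
  v_j\to u_j,\qquad\lambda_j/\varepsilon\to\tau_j\qquad(j\ge2).
\end{equation}
In particular, $\lambda_m/\lambda_{m+1}\to\tau_m/\tau_{m+1}>\gamma$.
Moreover, $\varepsilon(v_j^\tp\mu)^2/\lambda_j\to(u_j^\tp\mu)^2/\tau_j$ for $j\ge2$, uniformly over $\|\mu\|_1=1$.
By \eqref{eq:margin}, the first $m$ projections are $K$-dominant for all sufficiently small $\varepsilon$.
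\end{proof}

The three remaining propositions use the same tools.

\begin{proof}[Proof of Proposition~\ref{prop:minor}]
For the lower bound, take $\gamma=1$ and $K=\lfloor\sqrt{D/(2C_*)}\rfloor$.
For large $D$ we have $K\ge2$ and $K^2\ge\sqrt D$, so $N\le2K^2\le D/C_*$.
Proposition~\ref{prop:upper} gives $K^*(D)>K$.
The finitely many other values of $D$ are covered by decreasing $c$.

For the upper bound, fix $\Sigma_0\in\cC_D$ and put $n=\lceil32\sqrt D\,\rceil$.
Let $Z=(v_{D,i}/p_i)e_i$ with probability $p_i=(v_{D,i}^2+1/D)/2$.
Then $\E Z=v_D$, $\E ZZ^\tp\preceq2I$ and $\|Z\|\le\sqrt D$.
Let $\mu$ be the sum of $n$ independent copies of $Z$.
Lemma~\ref{lem:walk}, with $m=D-1$, $\theta=n/4$ and $s=1$, gives
\[
  \Prob\Big(\max_{j<D}|v_j^\tp\mu|>3n/4\Big)\le\frac{512(D-1)}{n^2}<\frac12 .
\]
The variable $v_D^\tp\mu$ has mean $n$ and variance at most $n$, so $\Prob(v_D^\tp\mu\le3n/4)\le16/n\le1/2$.
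Some outcome thus has $v_D^\tp\mu>\max_{j<D}|v_j^\tp\mu|$.
This $\mu$ has at most $n$ nonzero entries, and $H_D>\max_{j<D}H_j$ because $\lambda_D$ is the smallest eigenvalue.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:var}]
Use $\Sigma_0$ from the proof of Proposition~\ref{prop:upper}, and put $r_j=v_j^\tp\Sigma_1v_j/\lambda_j$.
Then $H_j^2=1-\sqrt2\,(r_j^{1/2}+r_j^{-1/2})^{-1/2}$ is strictly increasing in $|\log r_j|$, as in Lemma~5 of \citet{tveten2019}.
Write $A=I+B$ with $B=\operatorname{diag}(b)$.
The vector $b$ is $K$-sparse with $\|b\|_1\ge\delta$, and
\[
  r_j=1+2v_j^\tp Bv_j+v_j^\tp B\Sigma_0Bv_j/\lambda_j .
\]
By \eqref{eq:limit} and $\Sigma_0\to\mathbf 1\mathbf 1^\tp$, for $j\ge2$,
\[
  \frac{\varepsilon r_j}{\|b\|_1^2}-\frac{(u_j^\tp b)^2}{\tau_j\|b\|_1^2}\to0\qquad\text{uniformly over }\|b\|_1\ge\delta .
\]
Let $r^*=\max_{2\le j\le m}r_j$.
For small $\varepsilon$, not depending on $b$, \eqref{eq:margin} gives $r^*>\max_{l>m}r_l$ and $r^*\ge4C_0^2\delta^2/(D\varepsilon)>\delta^{-2}$.
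Cauchy--Schwarz for the inner product defined by $\Sigma_0$, applied to $v_l$ and $Av_l$, gives $r_l\ge(v_l^\tp Av_l)^2\ge\delta^2$.
Thus $1/r^*<r_l<r^*$ for all $l>m$, which proves \eqref{eq:dom}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:open}]
Take $\Sigma_0$ from the proof of Proposition~\ref{prop:upper}, with all correlations above $1-\delta$.
The correlations of $(1-\rho)I+\rho\Sigma_0\in\cC_D$ differ from $\rho$ by less than $\delta$.
This matrix has the same ordered eigenvectors as $\Sigma_0$ and smaller ratios $\lambda_j/\lambda_l$ for $j<l$.
By \eqref{eq:H}, its first $m$ projections are $K$-dominant.
The eigenvalues and the matrices $v_jv_j^\tp$ are continuous on $\cC_D$, and the $K$-sparse unit vectors form a compact set.
Hence the strict inequality \eqref{eq:dom} persists in a neighbourhood.
\end{proof}

\end{document}
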